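# Non-collapse of Deep Gaussian Processes on Directed Acyclic Graphs via Independent Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositions of random functions can lose the ability to tell their inputs apart. For deep Gaussian processes on a directed acyclic graph, Perlino, Hamelijnck, Johansen and Damoulas showed that recurring separating nodes prevent this, and bounded from below the almost-sure frequency of depths at which two inputs stay apart. Their proof builds a filtration along antichains and applies martingale concentration. We give a short proof of the same theorem, with the same hypotheses and constant. Once divided by their conditional standard deviations, the contrasts at the separating nodes are independent standard Gaussians across the whole graph. The theorem then reduces to the strong law of large numbers for coin tosses. The argument also gives a binomial bound at finite depth and the optimal constant in every output dimension.

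## 1 Introduction

Many probabilistic models describe a complicated mechanism as a composition of simpler ones. Deep Gaussian processes (DGPs) [3] place a Gaussian process (GP) prior on each component. As depth grows, such a prior may send distinct inputs to nearly the same value, a behaviour known as *prior collapse* [5, 6, 7, 12]. A long-standing remedy is to feed the input to every layer [6, 8], and Dunlop et al. [5, Remark 5(3)] explained informally why it should work.

Perlino et al. [9] justified this remedy in the wider setting of DGPs on directed acyclic graphs (DAG-DGPs). Their main theorem [9, Thm. 1] bounds the frequency of depths at which two inputs remain distinguishable. Its proof [9, Apps. B.2–B.3], the only one we know, treats the successes at different depths as dependent events. It bounds their conditional probabilities and then controls the fluctuations with a martingale. We instead find *independent* events contained in them.

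The device we use, standardising a variable by its conditional law given its predecessors, is classical. It is the Gaussian case of Rosenblatt's transformation [10], and it inverts the reparametrisation used to sample DGPs [5, 11]. Tong and Choi [12] use the conditional chi-squared law of the squared distance to derive moment recursions. Closest to our argument, Kozdoba and Mannor [7, Sec. 4] write the distance in a squared-exponential chain in terms of i.i.d. chi-squared innovations, and apply the strong law to locate its collapse threshold. Comparing dependent successes with independent trials is also standard [4, Lemma 8.7]. Our observation is that standardisation settles the DAG theorem, although the kernels there are arbitrary and the distances need not form a Markov chain. The paper contributes the following.

- **A short proof of non-collapse.** We prove [9, Thm. 1] directly from the definition of the prior. The whole argument, including the strong law it needs, is in App. A.1.
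- **Optimal constants and finite depth.** We bound the largest contrast at each depth from below by an i.i.d. sequence. The constant of [9] cannot be improved under its hypotheses, and we obtain the optimal one for vector-valued nodes.

## 2 Deep Gaussian Processes on a DAG

We adopt the model and notation of [9].

**Setup.** Let $\mathcal G$ be a DAG, and write $\mathrm{Pa}(w)$ for the parents of a node $w$. As in [9, Remark 1], an infinitely deep graph is an increasing union of finite DAGs, in which existing nodes keep their parents. Listing each new batch of nodes in topological order gives a single sequence in which every node follows its parents. We fix such a sequence, and the word *earlier* refers to it.

**DAG-DGP prior.** Fix two input cases $a\ne b$. Each node $w$ has a state $(F_w^{(a)},F_w^{(b)})$, with both components in $\mathbb R^{d_w}$. Root states are deterministic. The other nodes carry mutually independent functions $f_w\sim\mathrm{GP}(0,K_w)$, with matrix-valued kernels, and

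$$
F_w^{(i)}=f_w(U_{w,i}),\qquad U_{w,i}:=\bigl(F_p^{(i)}\bigr)_{p\in\mathrm{Pa}(w)},\qquad i\in\{a,b\}.
$$

**Separating nodes.** The *contrast* at $w$ is $\Delta_w:=F_w^{(a)}-F_w^{(b)}$. For fixed inputs, the difference of the two values of $f_w$ is a centred Gaussian vector with covariance

$$
\Gamma_w:=K_w(U_{w,a},U_{w,a})+K_w(U_{w,b},U_{w,b})-K_w(U_{w,a},U_{w,b})-K_w(U_{w,b},U_{w,a}).
$$

Given $v_\star>0$, a non-root node is *$v_\star$-separating* if $\Gamma_w\succeq v_\star I_{d_w}$ almost surely. The matrix $\Gamma_w$ is random, but the set of separating nodes is deterministic.

**Depth.** An *antichain* is a set of nodes none of which is a strict ancestor of another. A sequence $(\mathcal A_\ell)_{\ell\ge0}$ of finite non-empty antichains is *progressive* if each node of $\mathcal A_\ell$ has a strict descendant in $\mathcal A_{\ell+1}$. We write

$$
M_\ell:=\max_{w\in\mathcal A_\ell}\|\Delta_w\|_2,\qquad N_m(\varepsilon):=\sum_{\ell=0}^{m-1}\mathbf 1\{M_\ell>\varepsilon\}.
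$$

## 3 On Prior Non-collapse in DAG-DGPs

### 3.1 Separating nodes supply independent trials

Let $\Phi_{\mathrm N}$ denote the standard normal distribution function.

**Theorem 1 (Frequency of non-collapsed depths [9, Thm. 1]).** *Let $(\mathcal A_\ell)_{\ell\ge0}$ be a progressive antichain sequence with at least $s\ge1$ nodes in each antichain that are $v_\star$-separating. For every $\varepsilon>0$, almost surely under the prior,*

$$
\liminf_{m\to\infty}\frac{N_m(\varepsilon)}{m}\ \ge\ 1-(1-p_\varepsilon)^s,\qquad p_\varepsilon:=2\Phi_{\mathrm N}\!\left(-\frac{\varepsilon}{\sqrt{v_\star}}\right).
$$

The proof (App. A.1) rests on one observation. Earlier nodes affect the law of a coordinate of $\Delta_w$ only through its variance. Dividing by the standard deviation removes their influence and leaves a fresh standard Gaussian $Z_w$. Separation gives $\|\Delta_w\|_2\ge\sqrt{v_\star}\,|Z_w|$, so every depth has $s$ independent trials with success probability $p_\varepsilon$. A variable $Z_w$ may influence variances further downstream, but it cannot push those at separating nodes below $v_\star$.

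### 3.2 Effect of the output dimension

Standardising the whole contrast, in place of one coordinate, gives a sharp statement (App. A.2).

**Proposition 1 (An i.i.d. lower envelope).** *In Theorem 1, suppose that the $s$ separating nodes in each antichain have dimension at least $d$, and set*

$$
\theta_\varepsilon:=1-\mathbb P\bigl(\chi_d^2\le\varepsilon^2/v_\star\bigr)^s .
$$

*There are i.i.d. variables $R_\ell$, which are functions of the latent states, such that $M_\ell\ge R_\ell$ a.s. and $\mathbb P(R_\ell>\varepsilon)=\theta_\varepsilon$ for all $\varepsilon>0$. Moreover:*

1. *$N_m(\varepsilon)$ stochastically dominates $\mathrm{Bin}(m,\theta_\varepsilon)$ for every $m$.*
2. *Almost surely, $\liminf_m N_m(\varepsilon)/m\ge\theta_\varepsilon$ for all $\varepsilon>0$ simultaneously.*
3. *For every $s$, $d$ and $v_\star$, some DAG-DGP satisfying the hypotheses has $N_m(\varepsilon)/m\to\theta_\varepsilon$ a.s. for each $\varepsilon>0$.*

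For $d=1$ we have $\theta_\varepsilon=1-(1-p_\varepsilon)^s$, so the constant in Theorem 1 is optimal.

As an example, consider the input-connected chain of [5, Remark 5(3)], treated in [9, Cor. 2]. Each layer has $d$ outputs, receives the previous state $z$ and the input $x$, and uses the kernel

$$
\sigma^2\exp\!\left(-\frac{\|z-z'\|_2^2+\|x-x'\|_2^2}{2\lambda^2}\right)I_d .
$$

For inputs $x_a\neq x_b$, dropping $\|z-z'\|_2^2$ from the exponent can only decrease $\Gamma_w$. Every layer is therefore separating with $v_\star=2\sigma^2\bigl(1-e^{-\|x_a-x_b\|_2^2/(2\lambda^2)}\bigr)$. Proposition 1 gives the frequency bound $\mathbb P(\chi_d^2>\varepsilon^2/v_\star)$, which tends to one as the width $d$ grows.

### 3.3 Separating nodes at only some depths

The extension to sparse families follows from Theorem 1 by passing to a subsequence (App. A.3).

**Corollary 1 (Sparse separation [9, Prop. 2]).** *In a progressive antichain sequence, let $L$ be the set of depths with at least $s\ge1$ nodes that are $v_\star$-separating. Suppose that $L$ is infinite, with lower density $\delta\ge0$. For every $\varepsilon>0$, almost surely, $M_\ell>\varepsilon$ infinitely often and*

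$$
\liminf_{m\to\infty}\frac{N_m(\varepsilon)}{m}\ \ge\ \delta\,\bigl[1-(1-p_\varepsilon)^s\bigr].
$$

## 4 Discussion

### 4.1 Relation to the Martingale Proof

The proof in [9] has two stages. The first constructs a filtration from the ancestors of the antichains, checks that the maxima are adapted to it, bounds a conditional tail at each node, and establishes conditional independence within each antichain. The second passes from conditional probabilities to frequencies, using a martingale, the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. Quoting a martingale strong law would shorten the second stage, but would still require the first stage and a limit theorem for dependent variables.

Here a single independence statement covers nodes at the same depth and nodes at different depths. The only limit theorem is the one for coin tosses. The antichain structure enters only to ensure that no node is counted twice, so Theorem 1 holds for any pairwise disjoint finite sets $\mathcal A_\ell$ containing $s$ separating nodes each.

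### 4.2 Limitations and Future Directions

The argument concerns the prior. Conditioning on observations generally destroys the independence of the standardised contrasts, and we do not treat the finite-depth posterior bound of [9, Thm. 2]. It would be interesting to know which observation schemes preserve a lower envelope of the kind in Proposition 1.

## Appendix A. Prior non-collapse from independent trials

### A.1 Proof of Theorem 1

*Proof.* At each separating node $w$, standardise the first coordinate of the contrast:

$$
Z_w:=\frac{(\Delta_w)_1}{\sqrt{(\Gamma_w)_{11}}}.
$$

Since $(\Gamma_w)_{11}\ge v_\star$, almost surely

$$
\|\Delta_w\|_2\ \ge\ \sqrt{v_\star}\,|Z_w|. \tag{1}
$$

The states of the nodes earlier than $w$ are built from GPs other than $f_w$, so they are jointly independent of $f_w$. They also fix its two inputs. Conditionally on these states, therefore, $\Delta_w\sim\mathcal N(0,\Gamma_w)$ and $Z_w\sim\mathcal N(0,1)$. The latter law does not depend on the states, so $Z_w$ is independent of them. They determine every earlier $Z_u$, and hence **the variables $Z_w$ are i.i.d. standard Gaussians**.

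The antichains are pairwise disjoint. Indeed, for $\ell<k$, a node of $\mathcal A_\ell$ has a strict descendant in the antichain $\mathcal A_k$, so it cannot itself belong to $\mathcal A_k$. Fix a set $S_\ell\subseteq\mathcal A_\ell$ of $s$ separating nodes for each $\ell$. The indicators

$$
B_\ell:=\mathbf 1\Bigl\{\max_{w\in S_\ell}|Z_w|>\varepsilon/\sqrt{v_\star}\Bigr\}
$$

are then i.i.d. with mean $q:=1-(1-p_\varepsilon)^s$. By (1) and the strong law for coin tosses, almost surely

$$
\frac{N_m(\varepsilon)}{m}\ \ge\ \frac1m\sum_{\ell=0}^{m-1}B_\ell\ \longrightarrow\ q. \qquad\square
$$

The strong law used here is Borel's [1]. For completeness we recall its fourth-moment proof, due to Cantelli [2]. Put $T_m:=\sum_{\ell<m}(B_\ell-q)$. In the expansion of $\mathbb E[T_m^4]$, any term in which some index appears exactly once vanishes. At most $3m^2$ terms remain, each at most one. Thus $\mathbb E\sum_m(T_m/m)^4\le\sum_m3/m^2<\infty$, so the series converges a.s. and $T_m/m\to0$.

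### A.2 Proof of Proposition 1

*Proof.* At each separating node put $\xi_w:=\Gamma_w^{-1/2}\Delta_w$. Given the earlier states, $\xi_w\sim\mathcal N(0,I_{d_w})$, so these vectors are independent, exactly as in App. A.1. Also

$$
\|\Delta_w\|_2^2=\xi_w^\top\Gamma_w\xi_w\ \ge\ v_\star\|\xi_w\|_2^2 .
$$

Choose sets $S_\ell\subseteq\mathcal A_\ell$ of $s$ separating nodes of dimension at least $d$, and define

$$
R_\ell:=\max_{w\in S_\ell}\Bigl(v_\star\sum_{j=1}^d(\xi_w)_j^2\Bigr)^{1/2}\ \le\ M_\ell .
$$

The $S_\ell$ are disjoint, so the $R_\ell$ are i.i.d. with the stated law. The inequality $N_m(\varepsilon)\ge\sum_{\ell<m}\mathbf 1\{R_\ell>\varepsilon\}$ proves part 1.

By the strong law, the bound in part 2 holds for all rational thresholds on one event of probability one. For any other $\varepsilon$, take rationals $\varepsilon'\downarrow\varepsilon$ and use $N_m(\varepsilon)\ge N_m(\varepsilon')$ and $\theta_{\varepsilon'}\to\theta_\varepsilon$.

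For part 3, take one scalar root with values $x_a=1$ and $x_b=0$. Let each $\mathcal A_\ell$ consist of $s$ nodes of dimension $d$, whose parents are the root and, for $\ell\ge1$, all of $\mathcal A_{\ell-1}$. These antichains are progressive. Give every non-root node the kernel $v_\star xx'I_d$, where $x$ is the root coordinate. Then $\Gamma_w=v_\star I_d$, so $M_\ell=R_\ell$, and the strong law gives the claimed limit. $\square$

### A.3 Proof of Corollary 1

*Proof.* Strict ancestry is transitive, so the subsequence $(\mathcal A_\ell)_{\ell\in L}$ is progressive and Theorem 1 applies to it. Its bound is positive, so $M_\ell>\varepsilon$ infinitely often. Put $k_m:=|L\cap\{0,\dots,m-1\}|$, which tends to infinity. For large $m$,

$$
\frac{N_m(\varepsilon)}{m}\ \ge\ \frac{k_m}{m}\cdot\frac1{k_m}\sum_{\ell\in L,\ \ell<m}\mathbf 1\{M_\ell>\varepsilon\}.
$$

Both factors lie in $[0,1]$. The first has lower limit $\delta$, and the second has lower limit at least $1-(1-p_\varepsilon)^s$ almost surely. $\square$
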